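\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{THEOREM}
\newtheorem{lemma}{LEMMA}
\numberwithin{equation}{section}
\newcommand{\MV}{{\rm MV}}
\newcommand{\KL}{{\rm KL}}
\newcommand{\tr}{{\rm tr}\,}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Fusion of Sliding Slices Attains the Sharp Minimax Boundary for Sparse Mean-variance Screening}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract}: This paper determines how to slice the response, and how to weight the slice schemes, in mean-variance feature screening. The slices slide over the ranks of the response. We assume continuous marginal distributions, at most $n$ predictors that are not independent of the response, and $(\log n)^4\ll\log p\ll n$. Let $\tau$ be any list of lower bounds on the sliced indices of the active predictors, one for each slice size between $(\log n)^4$ and $n/2$. We define an explicit information $\I(\tau)$ and prove the following: (i) if $\I(\tau)\ge(1+\epsilon)\log p$, a weighted fused mean-variance filter has the sure screening property; (ii) if $\I(\tau)\le(1-\epsilon)\log p$, every procedure that keeps at most $n$ predictors fails with worst-case probability tending to one; (iii) one rank-based filter, which chooses its own weights, attains this boundary for all $\tau$ at once. For classes whose slicing bias is bounded by a power of the slice width, with $\log p$ in a stated range of powers of $n$, the threshold and optimal weights are found in closed form.

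\medskip
\noindent{\sl Some key words}: Chatterjee's correlation; Fusion weights; Minimax boundary; Slicing method; Sure screening property; Ultrahigh dimensional data.

\section{Introduction}

When the number $p$ of predictors is exponentially large in a power of the sample size $n$, an analysis usually begins by ranking the predictors with a marginal index and discarding most of them. Fan and Lv (2008) justified this step for linear models, and later work removed the model. For example, Zhu et al. (2011) used covariances with indicators of the response; Li, Zhong and Zhu (2012) used distance correlation; Cui, Li and Zhong (2015) introduced the mean-variance (MV) index for a categorical response. A continuous response can be made categorical by slicing. Following Cook and Zhang (2014), Mai and Zou (2015) added up an index over several slice schemes, an operation called fusion. Yan and Tang (2016) applied it to the MV index. With $S$ slices, their sure screening theorem needs a signal of order at least $(S\log p/n)^{1/2}$. They left the optimal slice scheme as an open question.

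For continuous variables, six times the MV index is the dependence measure of Dette, Siburg and Stoimenov (2013) and Chatterjee (2021), and several of its estimators have been studied closely. For example, Auddy, Deb and Nandy (2024) found the detection threshold of Chatterjee's coefficient; Liu, Shao and Xu (2026) obtained its moderate deviations; Zhang, Chen and Zhu (2022) analyzed a sliced estimator, which Deng and Zhang (2022) used for screening; Lin and Han (2023) and Azadkia and Dette (2026) gained local power by averaging over many neighbours. These results do not identify the best screening procedure. Sharp boundaries over all procedures are known in Gaussian white noise, for testing (Ermakov, 1991; Ingster and Suslina, 2003) and for selecting additive components in smoothness ellipsoids (Ingster and Stepanova, 2014; Butucea and Stepanova, 2017).

Our purpose is to answer the question of Yan and Tang (2016), with all screening procedures admitted as competitors. We assume continuous marginals, at most $n$ predictors that are not independent of the response, and $(\log n)^4\ll\log p\ll n$. Slices hold between $(\log n)^4$ and $n/2$ observations and are averaged over their position. In this setting: (i) whatever lower bounds on the sliced indices are assumed, a weighted fusion attains the asymptotic minimax boundary, including its constant; (ii) the weights can be learned from the ranks at no first-order cost; (iii) the boundary of every prescribed weighting is determined as well. No smoothness or moment condition is needed, and the dependence among predictors is otherwise arbitrary.

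The reason for (i) is that the fusion weights are the Lagrange multipliers of the signal constraints. The underlying duality between quadratic tests and Gaussian priors is taken from the work of Ermakov and Ingster cited above, and averaging over the position of bins goes back to Scott (1985). The main new steps are a sharp exponential bound for overlapping rank slices and a matching information bound for copulas. Both hold throughout the stated range of $\log p$, including the part where a normal approximation gives the wrong answer.

Section 2 defines the filters and Section 3 states the general theorems. Section 4 solves an example in closed form, and Section 5 discusses the limitations. All proofs are in the Appendix.

\section{Method}
\subsection{Motivation}

Let $X_1,\ldots,X_p$ and $Y$ have continuous distribution functions $F_1,\ldots,F_p$ and $F_Y$. Put $U_j=F_j(X_j)$ and $V=F_Y(Y)$. Let $f_j(v)\in L^2[0,1]$ be the function $x\mapsto\PP(U_j\le x|V=v)-x$. The MV index is $\MV_j=\int_0^1\|f_j(v)\|^2dv$. We read $v$ modulo one and define, for $0<h\le1$,
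\[
\MV_j(h)=\int_0^1\Big\|\frac1h\int_t^{t+h}f_j(v)\,dv\Big\|^2dt .
\]
For $h=1/S$ this is the index of Yan and Tang (2016) with $S$ slices of equal probability, averaged over all rotations of the cut points. The slice that contains $v=0$ pools the two tails of $Y$.

In practice the cuts are order statistics. We allow all slice sizes in
\[
\M=\{m\in\mathbb{N}:(\log n)^4\le m\le n/2\},\qquad S_m=n/m .
\]
The arc from a given observation of $V$ to its $(m+1)$th successor encloses $m$ observations and has length $H_m\sim{\rm Beta}(m+1,n-m-1)$. The {\it profile} of $X_j$ is the vector
\[
\mu_j=(\mu_{j,m})_{m\in\M},\qquad \mu_{j,m}=E\,\MV_j(H_m).
\]
A signal condition is a coordinatewise inequality $\mu_j\ge\tau$, where $\tau\in[0,\infty)^{\M}$ may depend on $n$. Taking $\tau_m=0$ assumes nothing about size $m$.

For weights $w\in[0,\infty)^{\M}$ define
\[
\kappa_m(l)=\frac{\sin^2(\pi lm/n)}{m^2\sin^2(\pi l/n)},\qquad W_l=\sum_{m\in\M}w_m\kappa_m(l),\qquad \Psi(w)=\sum_{l=1}^{n-1}\psi(W_l),
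\]
where $\kappa_m(0)=1$ and
\[
\psi(a)=\frac12\log\frac{\sqrt a}{\sin\sqrt a}-\frac a{12}\quad(0\le a<\pi^2),\qquad \psi(a)=\infty\quad(a\ge\pi^2).
\]
The {\it information} in $\tau\in\mathbb{R}^{\M}$, and the part of it available to a given weighting $w\ne0$, are
\begin{equation}\label{info}
\I(\tau)=\sup_{w\ge0}\Big\{\frac n2\ip w\tau-\Psi(w)\Big\},\qquad
\I_w(\tau)=\sup_{r\ge0}\Big\{\frac{nr}2\ip w\tau-\Psi(rw)\Big\}.
\end{equation}
The next lemma shows that their square roots behave much like norms.

\begin{lemma}
Let $\J$ be $\I$ or any $\I_w$.

(i) The supremum defining $\J$ is attained. The function $\J$ is nonnegative, convex and nondecreasing in each coordinate, and $\J(0)=0$.

(ii) $\J(r\tau)\le r^2\J(\tau)$ for $r\ge1$, and $\J(\tau+\tau')^{1/2}\le\J(\tau)^{1/2}+\J(\tau')^{1/2}$.

(iii) If $r,r'\ge0$ and $n\tau_m\le rS_m^{1/2}+r'$ for all $m$, then $\J(\tau)\le C(r^2\log n+r')$ for an absolute constant $C$.
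\end{lemma}

\subsection{Estimation procedure}

Take $n$ independent copies of $(X_1,\ldots,X_p,Y)$ and sort them by the response. Let $R_{ij}$ be the rank of the $j$th predictor in the $i$th sorted observation, with $i$ read modulo $n$. The Cram\'er--von Mises statistic of $m$ numbers with ordered values $u_{(1)}\le\cdots\le u_{(m)}$ is
\begin{equation}\label{cvm}
\omega^2(u_1,\ldots,u_m)=\frac1{12m}+\sum_{r=1}^m\Big(u_{(r)}-\frac{2r-1}{2m}\Big)^2 .
\end{equation}
We estimate the profile by
\[
\widehat\mu_{j,m}=\frac1{nm}\sum_{i=1}^n\Big\{\omega^2\Big(\frac{R_{ij}}{n+1},\ldots,\frac{R_{i+m-1,j}}{n+1}\Big)-\frac16\Big\}.
\]

The {\it filter with weights $w$} ranks the predictors by the fused index $\ip w{\widehat\mu_j}$. Note that $\I_w(\widehat\mu_j)$ is a nondecreasing function of this index. The {\it self-weighted filter} ranks them by $\I(\widehat\mu_j)$. It thus chooses the weights separately for each predictor, by the concave program in (\ref{info}), and has no slicing parameter to tune. For either filter, $\widehat\D$ denotes the set of the $d_n$ highest ranked predictors, where $1\le d_n\le n$.

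\section{Theoretical properties}

Let $\D$ be the set of active predictors, and let $\mathcal N$ be the set of $j$ for which $X_j$ is independent of $Y$. We use two conditions.

\begin{itemize}
\item[(C1)] All marginal distributions are continuous, and at most $d_n$ predictors lie outside $\mathcal N$.
\item[(C2)] $\log p/(\log n)^4\to\infty$ and $\log p/n\to0$.
\end{itemize}

Condition (C1) involves only the pairs $(X_j,Y)$. Condition (C2) covers $\log p=n^\xi$ for every $0<\xi<1$. The first theorem concerns a single predictor.

\begin{theorem}
Let $X_j$ and $Y$ have continuous marginals, and let $\J$ be $\I$ or any $\I_w$.

(i) If $X_j$ is independent of $Y$, then for $0<\epsilon<1$, $n\ge n_0(\epsilon)$ and all $y>0$,
\[
\PP\{\J(\widehat\mu_j)\ge y\}\le\exp\{-(1-\epsilon)y+(\log n)^4\}.
\]

(ii) There are absolute constants $C$ and $n_0$ such that, for $n\ge n_0$ and any joint law, with probability at least $1-n^{-8}$,
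\[
\big|\J(\widehat\mu_j)^{1/2}-\J(\mu_j)^{1/2}\big|\le\frac{2\J(\mu_j)^{1/2}}{\log n}+C(\log n)^2 .
\]
\end{theorem}

\begin{theorem}[Sure Screening and Ranking Consistency]
Assume (C1) and (C2), and fix $0<\epsilon<1$. Let $\J=\I$ for the self-weighted filter and $\J=\I_w$ for the filter with weights $w$. If $\min_{j\in\D}\J(\mu_j)\ge(1+\epsilon)\log p$, then for large $n$, with probability at least $1-n^{-7}-p^{-\epsilon/8}$,
\[
\D\subset\widehat\D\qquad\text{and}\qquad\min_{j\in\D}\J(\widehat\mu_j)-\max_{j\in\mathcal N}\J(\widehat\mu_j)\ge\frac\epsilon2\log p .
\]
\end{theorem}

For the converse, let $\mathcal P_n$ be a class of copulas. Let $\mathcal L(\mathcal P_n)$ consist of the laws under which one pair $(X_j,Y)$ has its distribution in $\mathcal P_n$, while the other predictors are independent uniform variables, independent of that pair. We call $\mathcal P_n$ {\it unscreenable} if
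\[
\sup_{\widetilde\D}\ \inf_{\PP\in\mathcal L(\mathcal P_n)}\PP(\D\subset\widetilde\D)\longrightarrow0 .
\]
The supremum is over all procedures that return at most $n$ predictors. They may be randomized, may use all predictors jointly, and may know $\mathcal P_n$ and the marginals.

\begin{theorem}[Optimality]
Assume (C2) and fix $0<\epsilon<1$.

(i) For any sequence $\tau\in[0,\infty)^{\M}$ with $\I(\tau)\le(1-\epsilon)\log p$, the class of copulas with profile $\mu\ge\tau$ is unscreenable.

(ii) Suppose that the marginals are continuous, and that $Y$ and some $p/2$ or more of the predictors are mutually independent. If $\I_w(\mu_j)\le(1-\epsilon)\log p$, then the filter with weights $w$ satisfies $\PP(j\in\widehat\D)\to0$.
\end{theorem}

Suppose that all active predictors satisfy $\mu_j\ge\tau$. Under (C1) and (C2), Theorems 2 and 3 place the minimax boundary at
\[
\I(\tau)=\log p .
\]
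If $w^*$ attains the first supremum in (\ref{info}), then $\I(\mu_j)\ge\I_{w^*}(\mu_j)\ge\I(\tau)$. Hence $w^*$ is an optimal slice scheme, and the self-weighted filter does as well without knowing $\tau$. For any other weights $w$, the loss is exactly the replacement of $\I$ by $\I_w$.

As an illustration, suppose that only $\mu_{j,m}\ge\Delta$ is assumed, for one size $m$ with $S=S_m\to\infty$. Since $\psi(a)\sim a^2/360$ as $a\to0$ and $\sum_{l=1}^{n-1}\kappa_m(l)^2\sim2S/3$, the boundary is
\[
\Delta\sim\frac1n\Big(\frac{4S\log p}{135}\Big)^{1/2}\quad(S\gg\log p),\qquad\qquad
\Delta\sim\frac{2\log p}{\pi^2n}\quad(S\ll\log p).
\]
Both are of smaller order than the $(S\log p/n)^{1/2}$ required by Yan and Tang (2016). Their theorem, however, allows all inactive predictors to depend on $Y$, which (C1) does not.

\section{An example}

Fix $0<\beta\le1$ and $L>0$. Let $\mathcal S(\Delta)$ be the class of copulas with
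\[
\MV\ge\Delta,\qquad \MV-\MV(h)\le Lh^\beta\quad(0<h\le1).
\]
The bias $\MV-\MV(h)$ equals $\frac12E\|f(V+hV_1)-f(V+hV_2)\|^2$ for independent uniform $V,V_1,V_2$. The bias condition therefore holds with $\beta=1$ and $L=1/3$ if the predictor is stochastically monotone in $Y$. It holds for some $L$ if $f$ is H\"older of order $\beta/2$ on $(0,1)$.

Put $c=L(\beta+1)(\beta+2)/2$. Assume
\begin{equation}\label{range}
\log p=n^{\xi+o(1)},\qquad\max(0,1-2\beta)<\xi<1,\qquad\xi\ne1/(1+\beta),
\end{equation}
and define
\[
\Delta^*=\begin{cases}
\left\{\dfrac{c^{1/\beta}(\beta+1)(2\beta+1)\log p}{90\beta^2n^2}\right\}^{\beta/(2\beta+1)},&\xi<1/(1+\beta),\\[4mm]
\dfrac{2\log p}{\pi^2n},&\xi>1/(1+\beta).
\end{cases}
\]
In the first case let $m_0=\lfloor n(\Delta^*/c)^{1/\beta}\rfloor$ and, for $m\in\M$,
\begin{equation}\label{weights}
w_m=\frac{(1-\beta)m^\beta}{m_0^{1+\beta}}\quad(m<m_0),\qquad w_{m_0}=1,\qquad w_m=0\quad(m>m_0).
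\end{equation}
In the second case let $w$ put all its mass on the size $\lfloor n^{\beta/(1+\beta)}\rfloor$.

\begin{theorem}
Assume (\ref{range}) and fix $0<\epsilon<1$.

(i) If (C1) holds and every active pair has its copula in $\mathcal S\{(1+\epsilon)\Delta^*\}$, then $\PP(\D\subset\widehat\D)\to1$, both for the filter with the above weights and for the self-weighted filter.

(ii) The class $\mathcal S\{(1-\epsilon)\Delta^*\}$ is unscreenable.

(iii) If $\beta<1$ and $\xi<1/(1+\beta)$, there is $\epsilon_0>0$ with the following property. For every sequence of sizes $m\in\M$, there are laws in $\mathcal L[\mathcal S\{(1+\epsilon_0)\Delta^*\}]$ under which ranking by $\widehat\mu_{j,m}$ alone gives $\PP(\D\subset\widehat\D)\to0$.
\end{theorem}

In the setting of (iii), no single slice size reaches the minimax constant, whereas a fusion does. The weights (\ref{weights}) give a limiting share $(1+\beta)/2$ to one size and spread the rest over finer schemes. The coarsest scheme has $n^{(2-\xi)/(2\beta+1)+o(1)}$ slices, which is more than $n^{1/2}$. For comparison, Yan and Tang (2016) used equal weights on $3,\ldots,\lceil n^{1/3}\rceil$ slices.

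\section{Discussion}

Under (C1) and (C2), when signal strength is described by lower bounds on the sliding MV indices, fused MV filters are asymptotically minimax among all procedures. Neither the use of ranks nor ignorance of the profile changes the boundary.

The results have several limits. They concern sliding slices, and we do not claim optimality for fixed cut points. They are first-order asymptotic statements, and no numerical study is reported. They do not cover polynomially large $p$, $\log p$ of order $n$, or slices with fewer than $(\log n)^4$ observations. Condition (C1) excludes designs in which more than $n$ predictors depend weakly on $Y$. Finally, like any marginal method, the filters miss an active predictor that is marginally independent of $Y$.

\section*{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

We drop the index $j$ and write $T=n\widehat\mu$. Constants $C$ and $o(1)$ terms may depend on fixed parameters such as $\epsilon$, but are uniform in the weights and in the distribution. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms.

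Let $\phi(u)\in L^2[0,1]$ be the function $x\mapsto I(u\le x)-x$. Then $\|\phi(u)\|\le1$, $\|\phi(u)-\phi(u')\|\le1$ and $f(v)=E\{\phi(U)|V=v\}$. Put $c_k(u)=\sqrt2\cos(k\pi u)$ and $\lambda_k=(\pi k)^{-2}$, so that $\sum\lambda_k=1/6$ and $\sum\lambda_k^2=1/90$. The coefficient of $\phi(u)$ on $\sqrt2\sin(k\pi x)$ is $\lambda_k^{1/2}c_k(u)$. We use the classical identities (Anderson and Darling, 1952)
\begin{equation}\label{kernel}
\ip{\phi(u)}{\phi(u')}=\sum_{k\ge1}\lambda_kc_k(u)c_k(u'),\qquad
\omega^2(u_1,\ldots,u_m)=\frac1m\Big\|\sum_{i=1}^m\phi(u_i)\Big\|^2 .
\end{equation}
With $\ell(y)=-\{\log(1-y)+y\}/2\ge0$, the product formula for the sine gives $\psi(a)=\sum_k\ell(\lambda_ka)$. This also defines $\psi$ for $a<0$. The power series of $\psi$ has nonnegative coefficients and starts with $a^2/360$.

For $u\in[0,1]^n$ let
\[
Z_m(u)=\sum_{i=1}^n\Big\|\frac1m\sum_{r=i}^{i+m-1}\phi(u_r)\Big\|^2=\frac1m\sum_{i=1}^n\omega^2(u_i,\ldots,u_{i+m-1}).
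\]
Then $T_m=Z_m\{R/(n+1)\}-S_m/6$ and $\sum_mw_mZ_m(u)=\sum_{i,i'}A_{ii'}\ip{\phi(u_i)}{\phi(u_{i'})}$. Here $A$ is the circulant matrix whose entry at circular distance $d$ is
\[
a(d)=\sum_mw_m(m-d)_+/m^2 .
\]
Its eigenvalues are $W_0=\sum_mw_m$ and $W_1,\ldots,W_{n-1}$.

\medskip
\noindent{\bf Proof of Lemma 1.}
We have $0\le\kappa_m\le1$ and $\sum_{l=0}^{n-1}\kappa_m(l)=S_m$. Also $\kappa_m(l)\ge4/\pi^2$ for $|l|\le S_m/2$, $\kappa_m$ decreases on $[0,S_m]$, and $\kappa_m\le1/4$ on $[S_m,n/2]$. Since $S_m\ge2$ and $\psi(a)\ge a^2/360$ for $a\ge0$,
\begin{equation}\label{top}
\max_{1\le l<n}W_l=W_1\ge4W_0/\pi^2,\qquad \|A\|_F^2\le C\Psi(w).
\end{equation}
Partition $\M$ into groups $G$ within which sizes differ by a factor of at most two. Let $w(G)$ be the weight of $G$ and $S_G=\max_{m\in G}S_m$. Group $G$ contributes at least $4w(G)/\pi^2$ to $W_l$ for $|l|\le S_G/4$, and there are at least $S_G/4$ such $l$. All contributions are nonnegative, so
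\begin{equation}\label{groups}
\sum_Gw(G)^2S_G\le C\|A\|_F^2\le C\Psi(w).
\end{equation}

By (\ref{top}), $\Psi$ is finite exactly on the bounded set $\{W_1<\pi^2\}$ and tends to infinity as $W_1\to\pi^2$. So the suprema are attained, and the rest of (i) is immediate. For $r\ge1$ the power series gives $\Psi(rw)\ge r^2\Psi(w)$. Substituting $rw$ for $w$ in the supremum gives $\J(r\tau)\le r^2\J(\tau)$. Convexity then yields $\J(\tau+\tau')\le\J(\tau)/\alpha+\J(\tau')/(1-\alpha)$ for $0<\alpha<1$, and optimizing over $\alpha$ proves (ii). Using dyadic groups in (\ref{groups}) and the Cauchy--Schwarz inequality, $\sum w_mS_m^{1/2}\le C\{\Psi(w)\log n\}^{1/2}$. Together with $W_0\le\pi^4/4$ this proves (iii). \qed

\begin{lemma}
Fix $0<\epsilon<1$ and let $X$ be independent of $Y$. Uniformly over $w\ge0$ with $W_1\le(1-\epsilon)\pi^2$,
\[
\log E\exp(\ip wT/2)\le\{1+o(1)\}\Psi(w)+o(1).
\]
\end{lemma}

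\noindent{\bf Proof of Lemma 2.}
Put $b=\lceil(\log n)^2\rceil$ and $\delta=(\log n)^{-1/4}$.

{\it Step 1: removing the ranks.} After sorting by $Y$, the variables $U_1,\ldots,U_n$ are independent and uniform, and $E(U|R)=R/(n+1)$. By (\ref{cvm}), $Z_m$ is convex on the set of vectors with a given ordering. Hence $Z_m\{R/(n+1)\}\le E\{Z_m(U)|R\}$. Write $\phi_i=\phi(U_i)$. The variable $\|\sum_i\phi_i\|^2/n-1/6$ has mean zero and is symmetric in the $U_i$, so it is independent of $R$. Let $A'=A-(W_0/n){\bf 1}{\bf 1}^\top$, whose eigenvalues are $0,W_1,\ldots,W_{n-1}$, and let
\[
Q=\frac12\sum_{i,i'}A'_{ii'}\ip{\phi_i}{\phi_{i'}}-\frac{\tr A'}{12}.
\]
Then $\ip wT/2\le E(Q|R)$. By Jensen's inequality it suffices to bound $Ee^Q$.

{\it Step 2: blocks.} Divide the indices into consecutive blocks of sizes between $b$ and $2b$. Define $\bar A$ to be zero on each diagonal block, and equal to the minimum of $A'$ on each off-diagonal block. Let $F=A'-\bar A$. Its entries are at most $a(0)$ in absolute value. On off-diagonal blocks they lie between $0$ and $a(d)-a(d+4b)$. Its absolute row sums are thus at most $10b\,a(0)$.

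Now $a(0)\le C(\log n)^{-4}$, and $a(d)\ge a(0)/2$ for $d\le(\log n)^4/2$. So the absolute row sums of $F$, and hence $\|F\|$, are $O\{(\log n)^{-2}\}$, and
\begin{equation}\label{F}
\|F\|_F^2\le10nb\,a(0)^2\le C(\log n)^{-2}\|A\|_F^2\le C(\log n)^{-2}\Psi(w).
\end{equation}
Write $Q=Q_1+Q_2+Q_3$, where
\[
Q_1=\frac12\sum_{i,i'}\bar A_{ii'}\ip{\phi_i}{\phi_{i'}},\quad
Q_2=\frac12\sum_{i\ne i'}F_{ii'}\ip{\phi_i}{\phi_{i'}},\quad
Q_3=\frac12\sum_iF_{ii}\Big(\|\phi_i\|^2-\frac16\Big).
\]
The series in (\ref{kernel}) converges uniformly. In $Q_1$ and $Q_2$ we may therefore keep finitely many $k$, since the bounds below do not depend on how many.

{\it Step 3: Gaussian comparison.} Let ${\bf c}(u)=(c_k(u))_k$ and $|g|_*^2=\sum k^{5/4}g_k^2$. The first Lebedev--Milin inequality (Duren, 1983, Section 5.1) states that
\[
\frac1{2\pi}\int_0^{2\pi}\exp\Big(2\,{\rm Re}\sum_{k\ge1}\alpha_ke^{{\rm i}k\theta}\Big)d\theta\le\exp\Big(\sum_{k\ge1}k|\alpha_k|^2\Big).
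\]
With $\alpha_k=g_k/\sqrt2$ it gives
\begin{equation}\label{LM}
Ee^{\ip g{{\bf c}(U_1)}}\le e^{|g|_*^2/2}.
\end{equation}
For a block $B$ let $\bar{\bf c}_B=|B|^{-1/2}\sum_{i\in B}{\bf c}(U_i)$. We have $|\ip g{{\bf c}(u)}|\le4|g|_*$, and $e^y\le1+y+(1+\delta)y^2/2$ for $|y|\le\delta$. Thus $Ee^{\ip g{\bar{\bf c}_B}}\le e^{(1+\delta)|g|^2/2}$ if $|g|_*\le\delta\sqrt b/4$. Using (\ref{LM}) otherwise, we obtain for all $g$
\begin{equation}\label{mix}
Ee^{\ip g{\bar{\bf c}_B}}\le e^{(1+\delta)|g|^2/2}+\eta\,e^{(1+\delta)|g|_*^2/2},\qquad\eta=e^{-\delta^3b/32}=o(1/n).
\end{equation}
The right side is the Laplace transform of the finite measure
\[
N\{0,(1+\delta)I\}+\eta\,N\{0,(1+\delta){\rm diag}(k^{5/4})\}.
\]

Let $\Gamma$ have entries $(|B||B'|)^{1/2}\bar A_{ii'}$ for $i\in B$, $i'\in B'$. It has zero diagonal and the same nonzero eigenvalues as $\bar A$, and $Q_1=\frac12\sum_k\lambda_k\sum_{B,B'}\Gamma_{BB'}\bar c_{Bk}\bar c_{B'k}$. Since $Q_1$ is affine in each $\bar{\bf c}_B$, (\ref{mix}) lets us replace the law of each $\bar{\bf c}_B$ in turn by the above measure. Gaussian integration then gives
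\[
Ee^{(1+\delta)Q_1}\le\sum_{\mathcal B}\eta^{|\mathcal B|}\exp\Big\{\sum_k\tr\ell(M_{k,\mathcal B})\Big\},\qquad M_{k,\mathcal B}=(1+\delta)^2\lambda_kD_{k,\mathcal B}\Gamma D_{k,\mathcal B}.
\]
Here $\mathcal B$ runs over sets of blocks, and $D_{k,\mathcal B}$ is diagonal with entries $k^{5/8}$ on $\mathcal B$ and $1$ elsewhere. We used $\tr M_{k,\mathcal B}=0$ and, for large $n$, $\|M_{k,\mathcal B}\|\le r_k:=(1-\epsilon/2)k^{-3/4}$.

The matrix $M_{k,\mathcal B}-M_{k,\emptyset}$ has rank at most $2|\mathcal B|$. By interlacing, the two eigenvalue counting functions differ by at most $2|\mathcal B|$, whence
\[
|\tr\ell(M_{k,\mathcal B})-\tr\ell(M_{k,\emptyset})|\le2|\mathcal B|\int_{-r_k}^{r_k}|\ell'(y)|\,dy\le C|\mathcal B|k^{-3/2}.
\]
Summing over $k$ and $\mathcal B$,
\[
\log Ee^{(1+\delta)Q_1}\le\tr\psi\{(1+\delta)^2\bar A\}+n\log(1+C\eta).
\]
The last term is $o(1)$. Differentiate $\tr\psi$ along the segment from $A'$ to $(1+\delta)^2\bar A$, using $|\psi'(y)|\le C|y|$ for $|y|\le(1-\epsilon/2)\pi^2$. This shows that the first term differs from $\tr\psi(A')=\Psi(w)$ by at most $C\|A\|_F(\delta\|A\|_F+\|F\|_F)=o\{\Psi(w)\}$.

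{\it Step 4: the remainders.} Let $q=2(1+\delta)/\delta$, and let $F^\circ$ be $F$ with its diagonal removed, so that $q\|F^\circ\|\to0$. The same replacement, now for single observations and using (\ref{LM}), gives
\[
\log Ee^{qQ_2}\le\sum_k\tr\ell(q\lambda_kk^{5/4}F^\circ)\le Cq^2\|F\|_F^2 .
\]
Hoeffding's lemma gives the same bound for $Q_3$. Apply H\"older's inequality with exponents $1+\delta,q,q$. By (\ref{F}), the remainders add at most $Cq\|F\|_F^2=o\{\Psi(w)\}$. \qed

\begin{lemma}
For any joint law with continuous marginals and large $n$, with probability at least $1-n^{-8}$, for all $m\in\M$,
\[
|T_m-n\mu_m|\le\frac{2n\mu_m}{\log n}+C(\log n)^{3/2}S_m^{1/2}+C(\log n)^4 .
\]
\end{lemma}

\noindent{\bf Proof of Lemma 3.}
Let $Z=Z_m(U)$, with the $U_i$ sorted by $Y$. Each window consists of the $m$ successors of one sample point. For a given point of the unsorted sample, the arc to its $(m+1)$th successor has a uniform origin and an independent length $H_m$. Given this arc, the $m$ enclosed pairs, in random order, are independent draws from the law of $(U,V)$ conditioned on the arc. Since $E\|\phi(U)\|^2=1/6$,
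\begin{equation}\label{mean}
EZ=S_m/6+(1-1/m)n\mu_m .
\end{equation}

Write $Z=\sum_tx_t^2$, where $x_t\le1$ is the norm of the average of $\phi$ over the window starting at $t$. Let $\nabla_i$ be $Z$ minus the same statistic computed without the observation in position $i$. This deletion removes the window starting at $i$. It also replaces one member of each of the $m-1$ other windows containing $i$, which changes $x_t$ by at most $1/m$. Hence
\[
|\nabla_i|\le x_i+\frac2m\sum_{t=i-m+1}^{i-1}x_t+\frac1m,\qquad\sum_i\nabla_i^2\le15Z+\frac{3n}{m^2}\le51Z,
\]
because $Z\ge n/(12m^2)$ by (\ref{cvm}).

Now label the $\nabla_i$ by the unsorted sample, with natural filtration $(\mathcal F_i)$. The martingale differences of $Z$ are $d_i=E(\nabla_i|\mathcal F_i)-E(\nabla_i|\mathcal F_{i-1})$. We use two inequalities, valid for $q\ge2$. The first is $\|\sum d_i\|_q\le q\|\sum d_i^2\|_{q/2}^{1/2}$ (Burkholder, 1988). The second is the dual of Doob's inequality, $\|\sum E(N_i|\mathcal F_i)\|_{q/2}\le(q/2)\|\sum N_i\|_{q/2}$ for any $N_i\ge0$ and any filtration (Garsia, 1973). They give
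\[
\|Z-EZ\|_q^2\le Cq^3\|Z\|_{q/2}\le Cq^3(EZ+\|Z-EZ\|_q),
\]
so $\|Z-EZ\|_q\le Cq^{3/2}(EZ)^{1/2}+Cq^3$. Take $q=10\log n$. By Markov's inequality, $|Z^{1/2}-(EZ)^{1/2}|\le C(\log n)^{3/2}$ with probability at least $1-n^{-10}$.

The vectors $U$ and $R/(n+1)$ have the same ordering, and each index lies in $m$ windows. By (\ref{cvm}) and the triangle inequality,
\[
\big|Z_m\{R/(n+1)\}^{1/2}-Z^{1/2}\big|\le\Big[\sum_i\{U_i-R_i/(n+1)\}^2\Big]^{1/2}.
\]
The right side is at most $C(\log n)^{1/2}$ with probability at least $1-n^{-10}$, by the bound $\PP(\sup_x|\widehat F(x)-x|>t)\le2e^{-2nt^2}$ for the empirical distribution of a uniform sample (Massart, 1990). So, with $\rho=C(\log n)^{3/2}$, (\ref{mean}) gives
\[
|T_m-(1-1/m)n\mu_m|\le2\rho(n\mu_m)^{1/2}+\rho S_m^{1/2}+\rho^2 .
\]
Use $2\rho(n\mu_m)^{1/2}\le n\mu_m/\log n+\rho^2\log n$ and a union bound over $m$. \qed

\medskip
We turn to the lower bounds. Let $P_0$ be the law of $n$ independent uniform points of $[0,1]^2$. A sequence of laws $Q_n$ of $n$ points {\it represents} $\mathcal P_n$ if it is within $o(1)$, in total variation, of a mixture of the laws $P^{\otimes n}$, $P\in\mathcal P_n$. We say that $\mathcal P_n$ is {\it hidden at level} $y=y_n$ if, for each fixed $\delta>0$, it is represented by some $Q_n$ with $\KL(Q_n\|P_0)\le(1+\delta)y$ for large $n$.

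Let $e_l(v)=\sqrt2\cos(2\pi lv)$ and $e_{-l}(v)=\sqrt2\sin(2\pi lv)$ for $l\ge1$. For $\nu\ge0$, $\gamma_{lk}\ge0$ and independent standard normal $\zeta_{lk}$, put
\begin{equation}\label{prior}
\vartheta(u,v)=\pi\Big(\frac\nu n\Big)^{1/2}c_1(u)e_1(v)+\sum_{2\le|l|<n/2}\ \sum_{k\le n}\Big(\frac{\gamma_{lk}}n\Big)^{1/2}\zeta_{lk}\,c_k(u)e_l(v).
\end{equation}
If $\|\vartheta\|_\infty\le1$, then $1+\vartheta$ is a copula density. With $s(t)=\sin^2(\pi t)/(\pi t)^2$, Parseval's identity shows that for this copula
\begin{equation}\label{spec}
\MV=\sum_lz_l,\qquad\MV(h)=\sum_ls(lh)z_l,\qquad\mu_m=\sum_l\bar\kappa_m(l)z_l .
\end{equation}
Here $z_1=\nu/n$, $z_l=n^{-1}\sum_{k\le n}\lambda_k\gamma_{lk}\zeta_{lk}^2$ for $2\le|l|<n/2$, all other $z_l$ vanish, and $\bar\kappa_m(l)=Es(lH_m)$.

\begin{lemma}
Suppose that $\nu=o(n)$ and $\sum\gamma_{lk}=O\{n/(\log n)^2\}$. Then $\|\vartheta\|_\infty\to0$ in probability. Suppose also that $1+\vartheta$ is the density of a member of $\mathcal P_n$ with probability tending to one. Then, for each fixed $\delta>0$, $\mathcal P_n$ is represented by laws $Q_n$ with
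\[
\KL(Q_n\|P_0)\le(1+\delta)\mathcal K+o(1),\qquad\mathcal K=\frac{\pi^2\nu}2+\frac12\sum_{l,k}\{\gamma_{lk}-\log(1+\gamma_{lk})\}.
\]
\end{lemma}

\noindent{\bf Proof of Lemma 4.}
Fix $0<\eta<1/4$. Uniformly in $(u,v)$, $\vartheta(u,v)$ is normal with mean $o(1)$ and variance $O\{(\log n)^{-2}\}$. If all $|\zeta_{lk}|\le n$, its gradient is $O(n^4)$. A union bound over a grid of mesh $n^{-5}$ gives $\PP(\|\vartheta\|_\infty>\eta)\le n^{-10}$ for large $n$.

Choose a smooth $\chi$ with $\chi(t)=t$ on $[-\eta,\eta]$, $|\chi|\le2\eta$ and $|\chi'|\le1$. Then $q_\vartheta=1+\chi(\vartheta)-\iint\chi(\vartheta)$ is a density within $4\eta$ of one, and it equals $1+\vartheta$ when $\|\vartheta\|_\infty\le\eta$. Let $Q_n$ be the law of $n$ points drawn independently from $q_\vartheta$, averaged over $\vartheta$. It represents $\mathcal P_n$.

Let $q_i$ and $\widehat\vartheta_i$ be the conditional means of $q_\vartheta$ and $\vartheta$ given the first $i$ points. In $L^2([0,1]^2)$, the Cauchy--Schwarz inequality gives $E\|q_\vartheta-1-\vartheta\|^2=O(n^{-5})$. By the chain rule for relative entropy and Taylor's formula,
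\begin{equation}\label{chain}
\KL(Q_n\|P_0)=\sum_{i=0}^{n-1}E\iint q_i\log q_i\le\sum_{i=0}^{n-1}\frac{E\|q_i-1\|^2}{2(1-4\eta)}\le\sum_{i=0}^{n-1}\frac{E\|\widehat\vartheta_i\|^2}{2(1-4\eta)}+o(1).
\end{equation}

Consider one random coefficient $\theta\sim N(0,\gamma/n)$ of $\vartheta$, with $\gamma>0$ and conditional mean $\widehat\theta_i$. The Fisher information about $\theta$ in one point is at most $(1-4\eta)^{-1}$. Let $\sigma$ be the $\theta$-derivative of the logarithm of the joint density of the coefficients and the first $i$ points. Then $E\sigma^2\le n/\gamma+i/(1-4\eta)$, and integration by parts gives $E\{(\widehat\theta_i-\theta)\sigma\}=1$. Hence $E(\widehat\theta_i-\theta)^2\ge1/E\sigma^2$; this is the van Trees inequality (Gill and Levit, 1995). Therefore
\[
E\widehat\theta_i^2=\frac\gamma n-E(\widehat\theta_i-\theta)^2\le\frac1{1-4\eta}\cdot\frac\gamma n\cdot\frac{i\gamma/n}{1+i\gamma/n}.
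\]
Comparing with an integral, the sum over $i<n$ is at most $\{\gamma-\log(1+\gamma)\}/(1-4\eta)$. The deterministic coefficient contributes $\pi^2\nu$ to $\sum_iE\|\widehat\vartheta_i\|^2$. So (\ref{chain}) is at most $(1-4\eta)^{-2}\mathcal K+o(1)$. Take $\eta$ small. \qed

\begin{lemma}
If $\tau\ge0$ and $y=\I(\tau)$ satisfies $(\log n)^4\ll y\ll n$, then the class of copulas with $\mu\ge\tau$ is hidden at level $y$.
\end{lemma}

\noindent{\bf Proof of Lemma 5.}
We first compare $\bar\kappa_m$ with $\kappa_m$. The numbers $s(lh)$ are the squared Fourier coefficients of $g_h=h^{-1}I_{[-h/2,h/2]}$. Hence
\[
\sum_l\{s(lh)-s(lh')\}^2\le4\|g_h-g_{h'}\|^2=4|1/h-1/h'|.
\]
Also $EH_m^{-1}=(n-1)/m$ and ${\rm var}(H_m^{-1})\le S_m^2/(m-1)$. Finally $0\le\sin^{-2}t-t^{-2}\le1$ on $(0,\pi/2]$. These facts give
\begin{equation}\label{mult}
\sum_{l\in\mathbb Z}\{\bar\kappa_m(l)-s(lm/n)\}^2\le\frac{CS_m}{(\log n)^2},\qquad|\kappa_m(l)-s(lm/n)|\le\frac1{m^2}\quad(|l|\le n/2).
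\end{equation}
Since $s$ is Lipschitz and $E|H_m-m/n|=O(n^{-1/2})$, we also have $\kappa_m(1)/\bar\kappa_m(1)\to1$ uniformly in $m$.

Put $t_m=n\tau_m+(\log n)^{-3/4}(S_my)^{1/2}$. By Lemma 1, $\I(t/n)\le\{1+o(1)\}y$. Fix $0<\delta<1$, and let $w$ maximize $\ip wt/2-\Psi(w)$ subject to $w\ge0$ and $W_1\le(1-\delta)\pi^2$. The Kuhn--Tucker conditions provide $\nu_0\ge0$, which vanishes unless $W_1=(1-\delta)\pi^2$, such that
\begin{equation}\label{KKT}
t_m\le2\sum_{l=1}^{n-1}\kappa_m(l)\psi'(W_l)+\nu_0\kappa_m(1),
\end{equation}
with equality if $w_m>0$. Multiplying by $w_m/2$ and summing,
\begin{equation}\label{value}
\sum_{l=1}^{n-1}\{W_l\psi'(W_l)-\psi(W_l)\}+\frac{(1-\delta)\pi^2\nu_0}2=\frac{\ip wt}2-\Psi(w)\le\{1+o(1)\}y .
\end{equation}
As $a\psi'(a)-\psi(a)\ge a^2/360$, it follows that $\sum_{l=1}^{n-1}W_l^2\le Cy$ and $\nu_0\le Cy$.

In (\ref{prior}) take
\[
\gamma_{lk}=\frac{\lambda_kW_l}{1-\lambda_kW_l}\le\frac{\lambda_kW_l}\delta,\qquad\nu=\nu_0\max_m\frac{\kappa_m(1)}{\bar\kappa_m(1)} .
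\]
Then $\nu=o(n)$ and $\sum\gamma_{lk}\le C\,\tr A\le Cn/(\log n)^4$. Direct calculation gives
\[
2\psi'(W_l)=\sum_{k\ge1}\lambda_k\gamma_{lk},\qquad W_l\psi'(W_l)-\psi(W_l)=\frac12\sum_{k\ge1}\{\gamma_{lk}-\log(1+\gamma_{lk})\}.
\]
So (\ref{value}) shows that $\mathcal K\le\{1+o(1)\}y/(1-\delta)$.

It remains to check that $\mu\ge\tau$. The terms of (\ref{KKT}) omitted from the sum in (\ref{prior}) have $l\equiv\pm1$, $l=n/2$ or $k>n$, and they total at most $C$. By (\ref{mult}) and the Cauchy--Schwarz inequality, replacing $\kappa_m$ by $\bar\kappa_m$ in the remaining terms costs at most $C(S_my)^{1/2}/\log n$. Hence, by (\ref{spec}),
\[
E\Big\{n\sum_l\bar\kappa_m(l)z_l\Big\}\ge t_m-C-C(S_my)^{1/2}/\log n .
\]
For $\alpha_i\ge0$ and independent standard normal $\zeta_i$, Lemma 1 of Laurent and Massart (2000) states that $\PP\{\sum\alpha_i(\zeta_i^2-1)<-2(x\sum\alpha_i^2)^{1/2}\}\le e^{-x}$. Here $\sum\alpha_i^2\le C\sum_{|l|<n/2}\bar\kappa_m(l)^2\le CS_m$. Take $x=2\log n$. With probability at least $1-1/n$, none of the sums $n\sum_l\bar\kappa_m(l)z_l$ falls more than $C(S_m\log n)^{1/2}$ below its mean. All three losses are $o(t_m-n\tau_m)$, uniformly in $m$. So, with probability tending to one, $1+\vartheta$ is a copula density with $\mu\ge\tau$. Lemma 4 completes the proof, because $\delta$ is arbitrary. \qed

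\medskip
\noindent{\bf Proof of Theorem 1.}
(i) As $\I_w\le\I$, it suffices to treat $\I$. Partition $\M$ into $O(\log n)$ groups within which sizes differ by a factor of at most $(1+\epsilon)^{1/2}$. Within a group, $\kappa_m(1)$ varies by a factor of at most $1+\epsilon$.

Fix the data, let $w^*$ attain $\I(\widehat\mu)$, and put $w=(1-\epsilon)w^*$. Since $\Psi(w)\le(1-\epsilon)^2\Psi(w^*)$,
\[
\ip wT/2-\Psi(w)/(1-\epsilon)\ge(1-\epsilon)\I(\widehat\mu).
\]
We sparsify $w$ by Maurey's sampling argument. Let $q=\lceil\log n\rceil$. From each group $G$ of positive weight, draw $q$ sizes independently with probabilities $w_m/w(G)$, and give each draw the weight $w(G)/q$. The resulting $w'$ has mean $w$ and satisfies $W'_1\le(1-\epsilon^2)\pi^2$. By Taylor's formula and (\ref{groups}),
\[
E\Psi(w')\le\Psi(w)+C\sum_l{\rm var}(W'_l)\le\Psi(w)+\frac Cq\sum_Gw(G)^2S_G\le(1+C/q)\Psi(w).
\]
For large $n$, $(1+\epsilon)(1+C/q)\le1/(1-\epsilon)$. Some realization of $w'$ therefore satisfies
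\[
\ip{w'}T/2-(1+\epsilon)\Psi(w')\ge(1-\epsilon)\I(\widehat\mu).
\]
Round each $w(G)$ down to a multiple of $n^{-2}$. Since $|T_m|\le n$ and $\Psi$ is monotone, the left side decreases by at most one. The rounded vector lies in a nonrandom set of at most $\exp\{C(\log n)^3\}$ vectors, all with $W'_1\le(1-\epsilon^2)\pi^2$. For each of them, Lemma 2 gives $E\exp\{\ip{w'}T/2-(1+\epsilon)\Psi(w')\}\le2$. Markov's inequality and a union bound prove (i).

(ii) Put $\alpha=2/\log n$. On the event of Lemma 3, $\widehat\mu\le(1+\alpha)\mu+e$ and $\mu\le(\widehat\mu+e)/(1-\alpha)$, where $ne_m=C(\log n)^{3/2}S_m^{1/2}+C(\log n)^4$. Lemma 1(iii) gives $\J(e)\le C(\log n)^4$. Now apply Lemma 1(i) and (ii). \qed

\medskip
\noindent{\bf Proof of Theorem 2.}
Apply Theorem 1(i) with $\epsilon/20$ in place of $\epsilon$. By (C2) and a union bound, $\max_{j\in\mathcal N}\J(\widehat\mu_j)\le(1+\epsilon/4)\log p$ with probability at least $1-p^{-\epsilon/8}$. Active predictors have $\mu_j\ne0$, so they lie outside $\mathcal N$ and number at most $n$. By Theorem 1(ii) and (C2), $\min_{j\in\D}\J(\widehat\mu_j)\ge(1+3\epsilon/4)\log p$ with probability at least $1-n^{-7}$. On both events every active predictor is ranked strictly above all of $\mathcal N$. By (C1) it is among the first $d_n$. \qed

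\medskip
\noindent{\bf Proof of Theorem 3.}
We first prove a claim that is also used for Theorem 4.

{\it Claim. Let $y=(1-\epsilon)\log p$. If $\mathcal P_n$ is hidden at level $y$, and $\I(\mu)\ge\{1-o(1)\}y$ uniformly on $\mathcal P_n$, then $\mathcal P_n$ is unscreenable.}

Fix $0<\delta<1/3$. Let $Q_n$ represent $\mathcal P_n$ with $\KL(Q_n\|P_0)\le(1+\delta)y$, and put $\Lambda=\log(dQ_n/dP_0)$. By Theorem 1, the event $\mathcal A=\{\I(\widehat\mu)\ge(1-\delta)y\}$ has $Q_n(\mathcal A)\to1$ and $P_0(\mathcal A)\le e^{-(1-2\delta)y}$. Therefore
\[
Q_n\{\Lambda<(1-3\delta)y\}\le Q_n(\mathcal A^c)+e^{-\delta y}\to0 .
\]
Also $E_{Q_n}(-\Lambda)_+\le1$ and $E_{Q_n}\Lambda\le(1+\delta)y$. Together these give $E_{Q_n}\{\Lambda-(1-3\delta)y\}_+\le4\delta y+o(y)$. By Markov's inequality,
\[
Q_n\{\Lambda>(1-\epsilon/2)\log p\}\le8\delta/\epsilon+o(1).
\]
Let $\PP_j$ be the law of the data when the sample of $(X_j,Y)$ follows $Q_n$ and the other predictors are independent uniform. Let $\PP_0$ make all variables independent uniform. For any procedure,
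\[
\frac1p\sum_{j=1}^p\PP_j(j\in\widetilde\D)\le\frac{8\delta}\epsilon+o(1)+p^{-\epsilon/2}\sum_{j=1}^p\PP_0(j\in\widetilde\D)\le\frac{8\delta}\epsilon+o(1)+np^{-\epsilon/2}.
\]
Each $\PP_j$ is within $o(1)$ of a mixture of sample laws from $\mathcal L(\mathcal P_n)$ with $\D=\{j\}$. Since $np^{-\epsilon/2}\to0$ and $\delta$ is arbitrary, the claim follows.

(i) Add a common nonnegative constant to the coordinates of $\tau$ so that $\I(\tau)=(1-\epsilon)\log p$. This is possible by continuity, and it only shrinks the class. Lemma 5 and the claim now apply.

(ii) The function $r\mapsto r\ip w{\nabla\Psi(rw)}-\Psi(rw)$ rises continuously from $0$ to $\infty$ on $[0,\pi^2/W_1)$. Choose $r$ at which it equals $(1-\epsilon/2)\log p$, and put $\tau=2\nabla\Psi(rw)/n\ge0$. By concavity $rw$ attains $\I(\tau)$, so $\I(\tau)=\I_w(\tau)=(1-\epsilon/2)\log p$. By Lemma 5, the class $\{\mu\ge\tau\}$ is represented by $Q_n$ with $\KL(Q_n\|P_0)\le(1-\epsilon/3)\log p$.

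Let $\mathcal A=\{\I_w(\widehat\mu)\ge(1-2\epsilon/3)\log p\}$. Theorem 1(ii) gives $Q_n(\mathcal A)\to1$. The data processing inequality gives $\KL(Q_n\|P_0)\ge-Q_n(\mathcal A)\log P_0(\mathcal A)-\log2$, so $P_0(\mathcal A)\ge p^{-1+\epsilon/4}$ for large $n$. The mutually independent predictors have independent, uniformly distributed rank vectors. The number of them for which $\mathcal A$ occurs is binomial with mean at least $p^{\epsilon/4}/2$, and so exceeds $n$ with probability tending to one. By Theorem 1(ii), $\mathcal A$ fails for $X_j$ with probability tending to one. In that case all those predictors are ranked above $X_j$. \qed

\medskip
\noindent{\bf Proof of Theorem 4.}
Let $\Delta$ be a fixed positive multiple of $\Delta^*$. By Jensen's inequality, members of $\mathcal S(\Delta)$ satisfy $\mu\ge\tau$, where $\tau_m=\Delta-L\{(m+1)/n\}^\beta$. Put
\[
y=(\Delta/\Delta^*)^{2+1/\beta}\log p\quad\text{if }\xi<\frac1{1+\beta},\qquad y=(\Delta/\Delta^*)\log p\quad\text{if }\xi>\frac1{1+\beta}.
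\]
Let $w$ be the weights of Section 4, built from $\Delta$ in place of $\Delta^*$. We show that
\begin{equation}\label{two}
\I_w(\tau)\ge\{1-o(1)\}y,\qquad\text{and}\qquad\mathcal S(\Delta)\text{ is hidden at level }y .
\end{equation}
Part (ii) then follows from the claim. For (i), take $\Delta=\Delta^*$. Members of $\mathcal S\{(1+\epsilon)\Delta^*\}$ have $\mu\ge(1+\epsilon)\tau$, so convexity gives $\I(\mu)\ge\I_w(\mu)\ge(1+\epsilon)\I_w(\tau)$, and Theorem 2 applies.

{\it The case $\xi>1/(1+\beta)$.} The chosen size has $\tau_m\sim\Delta$ and $S_m=o(\log p)$. Give it the weight $(1-\delta)\pi^2$, with $\delta>0$ fixed. Then $\Psi\le CS_m=o(y)$, and the first part of (\ref{two}) follows because $y=\pi^2n\Delta/2$. For the second part use Lemma 4 with $\gamma_{lk}=0$ and $\nu=n\Delta$, so that $\mathcal K=y$. This copula has $\MV=\Delta$ and bias $\Delta\{1-s(h)\}\le\pi^2\Delta h^2/3\le Lh^\beta$ for large $n$.

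{\it The case $\xi<1/(1+\beta)$.} Put $h_0=(\Delta/c)^{1/\beta}$. By (\ref{range}), $h_0\to0$, $nh_0$ grows like a positive power of $n$, and $n\Delta h_0\to0$. Let
\[
G(t)=(\Delta-c|t|^\beta)_+,\qquad B=\frac4{(\beta+1)(2\beta+1)} .
\]
Then $\|G\|^2=\beta^2B\Delta^2h_0$ and $y=(45/2)n^2\|G\|^2$. When $d/m_0\to x\in(0,1)$, the bounded quantities $m_0a(d)$ converge to
\[
1-x+(1-\beta)\int_x^1z^{\beta-2}(z-x)\,dz=(1-x^\beta)/\beta .
\]
Hence $\|A\|_F^2\sim B/h_0$. Similarly
\[
\ip w\tau\sim\Delta\Big\{1-\frac Lc+(1-\beta)\int_0^1z^\beta\Big(1-\frac Lcz^\beta\Big)dz\Big\}=\beta B\Delta .
\]
Take $r=90\beta n\Delta h_0$. As $r\to0$ and $W_0\le2$, we have $\Psi(rw)\le\{1+o(1)\}r^2B/(360h_0)$. Substitution in (\ref{info}) gives the first part of (\ref{two}).

For the second part fix a small $\delta>0$. Let $G_\delta$ be $G$ with $\Delta$ and $L$ replaced by $(1+\delta)\Delta$ and $(1-\delta)L$. It is even and convex on $[0,\infty)$, so it is a positive mixture of the triangles $K_h(t)=(h-|t|)_+/h^2$, whose Fourier coefficients are $s(lh)$. Its Fourier coefficients $g_l$ are therefore nonnegative, with $\sum_lg_l=(1+\delta)\Delta$ and $\max_lg_l\le C\Delta h_0$. The periodic extension of $G_\delta$ is at least $(1+\delta)\Delta-(1-\delta)c|t|^\beta$, and $c\int K_h(t)|t|^\beta dt=Lh^\beta$. Thus
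\begin{equation}\label{bias}
\sum_lg_l\{1-s(lh)\}\le(1-\delta)Lh^\beta\qquad(0<h\le1).
\end{equation}
Define $l_0$ by $4Ll_0^{-\beta}=\delta\Delta$, so that $l_0=o(n)$. Taking $h=1/l_0$ in (\ref{bias}) gives $\sum_{|l|>l_0}g_l\le\delta\Delta/2$.

In (\ref{prior}) take $\nu=0$ and $\gamma_{lk}=90n\lambda_kg_lI(|l|\le l_0)$. Then $\sum\gamma_{lk}=O(n\Delta)$, as Lemma 4 permits, and
\[
\mathcal K\le\frac14\sum\gamma_{lk}^2\le\frac{45}2n^2\|G_\delta\|^2=\{1+O(\delta)\}y .
\]
The $z_l$ are independent. For $2\le|l|\le l_0$ they satisfy $\{1-o(1)\}g_l\le Ez_l\le g_l$ and ${\rm var}(z_l)\le2g_l^2$. Since $\sum g_l^2=O(\Delta^2h_0)$, Kolmogorov's maximal inequality gives
\[
Z^*=\max_{l'}\Big|\sum_{|l|\le l'}(z_l-Ez_l)\Big|=o_P(\Delta).
\]
In particular $\sum_lz_l\ge\Delta$ with probability tending to one. The variation of $s$ on $[0,t]$ is at most $C\min(1,t)\le Ct^\beta$. Summation by parts gives, uniformly in $h$,
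\[
\Big|\sum_l(z_l-Ez_l)\{1-s(lh)\}\Big|\le C(l_0h)^\beta Z^*=o_P(1)\,h^\beta .
\]
With (\ref{spec}) and (\ref{bias}), this shows that $1+\vartheta$ is the density of a member of $\mathcal S(\Delta)$ with probability tending to one. Lemma 4 now proves (\ref{two}), because $\delta$ is arbitrary.

{\it Part (iii).} Let $\varrho=\sup_{h>0}\ip{K_h}G/(\|K_h\|\|G\|)$, computed in $L^2(\mathbb R)$. By scaling, $\varrho$ depends only on $\beta$. The ratio is continuous in $h$ and tends to zero as $h/h_0$ tends to $0$ or $\infty$. For $\beta<1$ it never equals one, so $\varrho<1$.

Use the last construction with $\Delta=(1+\epsilon_0)\Delta^*$, and put $h=m/n$. The variance of $n\sum_l\bar\kappa_m(l)z_l$ is at most $CS_m(n\Delta h_0)^2=o(S_m)$. By Chebyshev's inequality and (\ref{mult}), some member of $\mathcal S(\Delta)$ has
\[
n\mu_m\le n\ip{K_h}{G_\delta}+o\{(S_m\log p)^{1/2}\}.
\]
Moreover $\|K_h\|^2=2S_m/3$ and $\sum_{l=1}^{n-1}\kappa_m(l)^2\ge\|K_h\|^2-1\ge\|K_h\|^2/4$. The term $-1$ matters only along subsequences where $S_m$ is bounded, and there $h/h_0\to\infty$, so the above ratio tends to zero. Since $\psi(a)\ge a^2/360$, the weight $w$ concentrated on $m$ satisfies
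\[
\I_w(\mu)\le\frac{45(n\mu_m)^2}{2\sum_{l=1}^{n-1}\kappa_m(l)^2}\le\{\varrho^2+o(1)\}\{1+O(\epsilon_0+\delta)\}\log p .
\]
For small $\epsilon_0$ and $\delta$, the factor multiplying $\log p$ is eventually below a constant less than one. Theorem 3(ii) completes the proof. \qed

\section*{References}
\begin{description}
\item Anderson, T. W., \& Darling, D. A. (1952). Asymptotic theory of certain ``goodness of fit'' criteria based on stochastic processes. {\sl Ann. Math. Statist.} {\bf 23}, 193--212.
\item Auddy, A., Deb, N., \& Nandy, S. (2024). Exact detection thresholds and minimax optimality of Chatterjee's correlation coefficient. {\sl Bernoulli} {\bf 30}, 1640--1668.
\item Azadkia, M., \& Dette, H. (2026). Kernel estimation of Chatterjee's dependence coefficient. arXiv:2602.14206.
\item Burkholder, D. L. (1988). Sharp inequalities for martingales and stochastic integrals. {\sl Ast\'erisque} {\bf 157--158}, 75--94.
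\item Butucea, C., \& Stepanova, N. (2017). Adaptive variable selection in nonparametric sparse additive models. {\sl Electron. J. Statist.} {\bf 11}, 2321--2357.
\item Chatterjee, S. (2021). A new coefficient of correlation. {\sl J. Am. Statist. Assoc.} {\bf 116}, 2009--2022.
\item Cook, R. D., \& Zhang, X. (2014). Fused estimators of the central subspace in sufficient dimension reduction. {\sl J. Am. Statist. Assoc.} {\bf 109}, 815--827.
\item Cui, H., Li, R., \& Zhong, W. (2015). Model-free feature screening for ultrahigh dimensional discriminant analysis. {\sl J. Am. Statist. Assoc.} {\bf 110}, 630--641.
\item Deng, L., \& Zhang, Y. (2022). Model-free, monotone invariant and computationally efficient feature screening with data-adaptive threshold. arXiv:2207.13522.
\item Dette, H., Siburg, K. F., \& Stoimenov, P. A. (2013). A copula-based non-parametric measure of regression dependence. {\sl Scand. J. Statist.} {\bf 40}, 21--41.
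\item Duren, P. L. (1983). {\sl Univalent Functions}. Springer, New York.
\item Ermakov, M. S. (1991). Minimax detection of a signal in a Gaussian white noise. {\sl Theory Probab. Appl.} {\bf 35}, 667--679.
\item Fan, J., \& Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. {\sl J. R. Statist. Soc. B} {\bf 70}, 849--911.
\item Garsia, A. M. (1973). {\sl Martingale Inequalities: Seminar Notes on Recent Progress}. Benjamin, Reading.
\item Gill, R. D., \& Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. {\sl Bernoulli} {\bf 1}, 59--79.
\item Ingster, Yu. I., \& Stepanova, N. (2014). Adaptive variable selection in nonparametric sparse regression. {\sl J. Math. Sci.} {\bf 199}, 184--201.
\item Ingster, Yu. I., \& Suslina, I. A. (2003). {\sl Nonparametric Goodness-of-Fit Testing under Gaussian Models}. Springer, New York.
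\item Laurent, B., \& Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. {\sl Ann. Statist.} {\bf 28}, 1302--1338.
\item Li, R., Zhong, W., \& Zhu, L. (2012). Feature screening via distance correlation learning. {\sl J. Am. Statist. Assoc.} {\bf 107}, 1129--1139.
\item Lin, Z., \& Han, F. (2023). On boosting the power of Chatterjee's rank correlation. {\sl Biometrika} {\bf 110}, 283--299.
\item Liu, S., Shao, Q., \& Xu, J. (2026). Cram\'er-type moderate deviation for double index permutation statistics. arXiv:2603.25459.
\item Mai, Q., \& Zou, H. (2015). The fused Kolmogorov filter: a nonparametric model-free screening method. {\sl Ann. Statist.} {\bf 43}, 1471--1497.
\item Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. {\sl Ann. Probab.} {\bf 18}, 1269--1283.
\item Scott, D. W. (1985). Averaged shifted histograms: effective nonparametric density estimators in several dimensions. {\sl Ann. Statist.} {\bf 13}, 1024--1040.
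\item Yan, X.-D., \& Tang, N.-S. (2016). Fused mean-variance filter for feature screening. arXiv:1612.08363.
\item Zhang, Y., Chen, C., \& Zhu, L. (2022). Sliced independence test. {\sl Statist. Sinica} {\bf 32}, 2477--2496.
\item Zhu, L. P., Li, L., Li, R., \& Zhu, L. X. (2011). Model-free feature screening for ultrahigh-dimensional data. {\sl J. Am. Statist. Assoc.} {\bf 106}, 1464--1475.
\end{description}

\end{document}
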